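# HOW MUCH EXTERNAL VALIDATION CAN THE TRAINING DATA REPLACE?

Claude

*Autonomous unpublished manuscript*

Pre-validation aims to let a high-dimensional predictor be tested on its own training data as though these were an independent validation set. We determine how far any method can go toward this aim. We use a Gaussian model with $n$ patients, $p$ genes and clinical predictors, with no restriction on the gene effects or the learning algorithm. An external study of $m$ patients can be replaced at every significance level when $m\ll n/p^{1/3}$, and at a fixed level when $m\ll n/p^{1/4}$. Both orders are sharp. For levels tending to zero we find the exact worst-case loss of power, and we give a test, valid in finite samples, that attains it. We also construct data that cannot be distinguished from noise but yield a single signature that a much smaller external study confirms.

**1. Introduction.** Suppose that a gene signature has been derived from a study of $n$ patients, and that we want to show that it adds to the clinical predictors of outcome. The accepted evidence is a test on new patients. When none are available, the original patients have to be used again. Pre-validation (PV) [Tibshirani and Efron (2002)] was designed for this situation, in the hope that out-of-fold predictions would behave like predictions for an external dataset.

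Höfling and Tibshirani (2008) found that the usual test for a pre-validated predictor has the wrong level, and they repaired the level by permutation. They also compared PV with a natural benchmark, in which the rule is fit to all the data and assessed on an independent sample. Shang et al. (2025) extended the null theory to genes that depend on the clinical predictors. A correct level, however, leaves open the question that motivates PV: how large an external study can a valid analysis of the training data replace?

Recent work gives worst-case results for cross-validation itself. Nachum, Urbanke and Weinberger (2025, 2026) show that it can be less precise than a test set of size $n$, and Du et al. (2026) find the exact factor. These results concern one procedure, applied to rules fit on part of the data. Luo and Barber (2024) limit what can be learned about an algorithm that is accessible only as a black box. Here we compare the full-data rule with *all* valid tests, including tests that know the algorithm and the possible alternatives.

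The closest earlier work is on the value of additional observations [Le Cam (1974)] and on sample amplification [Axelrod et al. (2020, 2024)]. It shows that $n$ Gaussian observations in dimension $p$ can imitate $n+m$ observations only when $m$ is at most of order $n/\sqrt p$. We show that for validation the critical size is much larger, and we determine it with its constant.

Section 2 describes the model and Section 3 the test. Section 4 gives the exact loss of power. Section 5 treats fixed levels and a case–control model without normality. The proofs are in the Appendix.

**2. Internal and external tests.** Let $y\in\mathbb R^n$ be the outcomes, $Z$ the $n\times e$ matrix of clinical predictors and $X$ the $n\times p$ matrix of gene measurements. We condition on $(y,Z)$ and assume
$$X=y\mu^T+Z\Gamma+E,\qquad E_{ij}\sim N(0,1)\quad\text{i.i.d.}$$
This extends the discriminant analysis model of Höfling and Tibshirani (2008) by letting the genes depend on $Z$ through an unknown $\Gamma$. The null hypothesis is $\mu=0$: given $Z$, the genes carry no information on $y$.

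Let $r\ne0$ be the residual from regressing $y$ on $Z$, and write $|\cdot|$ for the Euclidean norm. The vector of adjusted gene scores is
$$S=X^Tr/|r|\sim N(\theta,I_p),\qquad \theta=|r|\mu .$$
It is independent of $X^\perp=X-rS^T/|r|$. We write $D=(X,y,Z)$ for the training data and $R=|\theta|$.

An external study from the same model, with residual vector $r'$, provides independent scores
$$S'\sim N(\sqrt\tau\,\theta,I_p),\qquad \tau=|r'|^2/|r|^2 .$$
For outcomes $\pm1$ and $e=0$ we have $\tau=m/n$, and in general $\tau$ is the relative size of the external study. We assume $0<\tau\le1$ and consider levels $0<\alpha\le1/2$.

An *external test* is a rejection probability $\psi(D,S')$ that has level $\alpha$ whatever the training data are:
$$\mathrm E\,\psi(d,W)\le\alpha\quad\text{for every }d,\qquad W\sim N(0,I_p).\tag{1}$$
We denote its power by $\beta$. The main example is the *signature test*. An arbitrary algorithm computes a unit vector $u$ of gene weights from $D$, and the test rejects if $u^TS'>z_\alpha$, the upper normal quantile. Definition (1) also covers tests of several signatures with a multiplicity correction. For $e=0$, sufficiency shows that it covers every external analysis that is valid given $D$, including those of nonlinear classifiers.

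An *internal test* is any level-$\alpha$ test based on $D$ alone. Sample splitting and correctly calibrated PV are examples.

**3. Masked validation.** Removing patients changes the sample size, and an arbitrary algorithm may behave very differently on a smaller sample. We therefore keep all patients and replace a small part of the signal by noise. Draw $W\sim N(0,I_p)$, and for $0<t\le\tau$ put
$$S_t=\sqrt{1-t}\,S+\sqrt t\,W,\qquad V_t=\sqrt t\,S-\sqrt{1-t}\,W .$$
These vectors are independent, with distributions $N(\sqrt{1-t}\,\theta,I_p)$ and $N(\sqrt t\,\theta,I_p)$. This split is familiar from selective inference [see Tian and Taylor (2018), Rasines and Young (2023) and Leiner et al. (2025)]. The *masked data* $D_t$ are obtained from $D$ by replacing $X$ with $X^\perp+rS_t^T/|r|$.

The simplest test uses $(D_\tau,V_\tau)$ in place of $(D,S')$. It can be improved, because the length of $S$ carries evidence that an external test is not allowed to count. Fix an integer $K\ge2$, and let $c>2\alpha$ solve
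$$\frac2c\Big(1+\log\frac c{2\alpha}\Big)=\frac1{K^2}.$$
*Masked validation* consists of the following steps:

1. Form $D_t$ and $V_t$ for $t=\tau/K,2\tau/K,\ldots,\tau$.
2. Fill up the held-out part with noise and run the external test. That is, with $W'\sim N(0,I_p)$, compute
$$\psi_t=\mathrm E_{W'}\,\psi\big(D_t,\ \sqrt{t/\tau}\,V_t+\sqrt{1-t/\tau}\,W'\big).$$
3. Compute the upper-tail $\chi^2_p$ p-value $P_t$ of $|S_t|^2$.
4. Reject if $\psi_t+\alpha\ge cP_t$ for some $t$.
5. Otherwise, reject with probability $(1-1/K)\psi_\tau$.

For the signature test of a deterministic algorithm, $\psi_t$ is a normal probability. The procedure then needs $K$ fits, as $K$-fold PV does, and no permutations.

PROPOSITION 1. *Masked validation has level at most $\alpha$ for all $n$, $p$, $\Gamma$ and $\psi$.*

PROOF. See Appendix A.1. □

**4. The exact loss of power.** We let $p\to\infty$ and allow all other quantities to depend on $p$. Put
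$$L=\log(1/\alpha),\qquad \rho_p=\tau(pL)^{1/4},\qquad \gamma_p=\tau^{-1}\sqrt{L/p}.$$
Call a sequence *regular* if $\tau\to0$, if $\rho_p\to\rho$ and $\gamma_p\to\gamma$ in $[0,\infty]$, and if

- $\rho<\infty$ or $\gamma>1$;
- $\alpha\to0$ or $\rho=0$.

Define $\kappa=0$ for $\gamma>1$, and otherwise
$$\kappa=\frac{\rho}{\sqrt2}\max_{\gamma\le x\le1}\sqrt x\,(1-\gamma x)=
\begin{cases}\rho(1-\gamma)/\sqrt2,&0\le\gamma\le1/3,\\[2pt] \rho\sqrt{2/(27\gamma)},&1/3\le\gamma\le1/\sqrt3,\\[2pt] \rho\sqrt{\gamma/2}\,(1-\gamma^2),&1/\sqrt3\le\gamma\le1.\end{cases}$$

4.1. *The main result.* The next two theorems show that doing without the external study costs exactly $\kappa$ on the probit scale in the worst case.

THEOREM 1. *Along a regular sequence, masked validation has power at least*
$$\Phi\big(\Phi^{-1}(\beta)-\kappa\big)-C/K-o(1),$$
*uniformly over all external tests and all $(\mu,\Gamma)$. Here $C=1+\rho$ if $\gamma\le1$, and $C=1$ otherwise.*

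PROOF. See Appendix A.1. □

THEOREM 2. *Consider a regular sequence with $0<\rho<\infty$ and $\gamma<1$, and fix $\beta_0\in(0,1)$ and $\varepsilon>0$. For large $p$ there are an external test and a finite set of alternatives such that:*

(a) *the external test has power at least $\beta_0-\varepsilon$ at each of these alternatives;*

(b) *every internal test has power at most $\Phi(\Phi^{-1}(\beta_0)-\kappa)+\varepsilon$ at one of them.*

*If $\gamma\ge1/\sqrt3$, the external test can be taken to be a signature test.*

PROOF. See Appendix A.2. □

The formula for $\kappa$ has a simple explanation. Masking a fraction $t$ moves the mean of the training scores by about $tR/2$, and this is the price in power. The length of $S$ contributes about $R^4/(4p)$ to the log likelihood ratio. An external study of relative size $R^2/(2p)$ could not contribute more, so it is enough to mask $t=\tau-R^2/(2p)$. The loss is therefore
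$$\frac R2\Big(\tau-\frac{R^2}{2p}\Big).$$
This has to be maximized over those $R$ at which the length alone is not significant but the external test can be, that is, over $R^4/(4p)\le L\le\tau R^2/2$. The substitution $x=R^2/(2\sqrt{pL})$ gives $\kappa$.

4.2. *All significance levels.* Since $\rho_p^2/\gamma_p=p\tau^3$, maximizing over the level leaves a formula in $p$ and $\tau$ only.

COROLLARY 1. *Suppose that $p\tau^3\to a<\infty$. Uniformly over levels, external tests and parameters, masked validation has power at least*
$$\Phi\Big(\Phi^{-1}(\beta)-\sqrt{2a/27}\Big)-\frac{1+\sqrt a}K-o(1).$$
*No internal test can guarantee a smaller loss than $\sqrt{2a/27}$, even against signature tests.*

PROOF. Every sequence of levels has a regular subsequence, because $\rho^2=a\gamma$ when $\gamma\le1$, and $\rho=0$ when $\alpha$ stays away from zero. With $v=\gamma x$,
$$\kappa\le\sqrt{a/2}\,\max_{0\le v\le1}\sqrt v\,(1-v)=\sqrt{2a/27}.$$
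This gives the first claim. For $a>0$, the choice $L=p\tau^2/3$ gives $\gamma=1/\sqrt3$ and equality, and Theorem 2 applies. □

Thus the training data can replace an external study at all levels when $m\ll n/p^{1/3}$, and in general they cannot when $m$ is of that order. In particular, no version of PV can act, for all algorithms, like an external dataset of size $n$.

**5. Tests at a fixed level.** In this section $\alpha$ is fixed. We call a sequence of sets of alternatives *undetectable* if some mixture of the corresponding laws of the training data tends to a null law in total variation. Every internal test then has worst-case power at most $\alpha+o(1)$.

5.1. *General external tests.* At a fixed level the critical size is $n/p^{1/4}$. For the 4918 genes of the breast cancer study analyzed by Höfling and Tibshirani (2008), $p^{1/4}$ is about 8.

THEOREM 3. (a) *If $\tau p^{1/4}\to0$, masked validation has power at least $\beta-1/K-o(1)$, uniformly over external tests and parameters.*

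(b) *If $\tau p^{1/4}\to\infty$, there is an undetectable set of alternatives on which an external test has power tending to one uniformly.*

PROOF. See Appendix A.3. □

5.2. *A single signature.* The external test in Theorem 3(b) chooses among many candidate signatures. One might expect that data which look like noise cannot produce one good signature. In several models, failure of detection is indeed known to rule out estimates that make a nontrivial angle with the truth [see Banks et al. (2018)]. External validation needs much less than this, however, and at that finer scale the expectation is wrong.

THEOREM 4. *For every $\varepsilon>0$ there are an undetectable set of alternatives, with $|\theta|^2\le p^{6/13+\varepsilon}$, and an algorithm whose signature satisfies*
$$\mathrm P\big(u^T\theta\ge p^{1/13-\varepsilon}\big)\to1$$
*uniformly on this set.*

PROOF. See Appendix A.4. □

The signature test then has power tending to one as soon as $\tau\ge p^{-2/13+3\varepsilon}$. The example does not need large effects. With outcomes $\pm1$, $e=0$ and $n=\lceil p^{6/13+\varepsilon}\rceil$, we have $|\mu|\le1$. No analysis of the $n$ patients can find any effect, yet $n^{2/3+O(\varepsilon)}$ new patients confirm the signature derived from them.

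5.3. *Case–control data.* Masking does not depend on normality. Let $n$ cases be drawn from a law $P$ and controls from a law $Q$, on any sample space, and test $P=Q$. Assume that spare controls are available and that
$$\int(dQ/dP-1)^2\,dP\le s^2\tag{2}$$
for a fixed $s>0$. To mask the data, remove $m$ cases at random and put spare controls in their places, labeled as cases. Then run the external analysis with the removed cases as the new ones.

THEOREM 5. (a) *The masked analysis has the same level as the external analysis with $m$ new cases. Under (2), its power is lower by at most $\frac12(e^{s^2m^2/n}-1)^{1/2}$.*

(b) *If $m/\sqrt n\to\infty$, there are a known law $Q$ and an undetectable set of laws satisfying (2) on which the external test of a single learned linear score has power tending to one uniformly.*

PROOF. See Appendix A.5. □

In this setting the critical size is $\sqrt n$, for a single score and at a fixed level. The inequality behind part (a) is the shuffling bound of Axelrod et al. (2024). Part (b) shows that no other use of the data improves the order.

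**6. Discussion.** The aim of pre-validation can be met in part. For every algorithm, the training data can stand in for a small external study of the full-data rule. Beyond the sizes found here, new patients can supply evidence that no reanalysis recovers. These are worst-case statements, and PV may do much better for a particular stable algorithm.

The Gaussian results assume a known covariance for the genes, and the constants are asymptotic. Two questions remain open at a fixed level. We have not found the exact loss when $\tau p^{1/4}$ tends to a positive constant. For signature tests, Theorems 3 and 4 place the critical size only between $n/p^{1/4}$ and $n/p^{2/13-o(1)}$.

## APPENDIX: PROOFS

**A.1. Level and power of masked validation.**

PROOF OF PROPOSITION 1. Under the null, the second argument of $\psi$ in step 2 is standard normal and independent of $D_t$. Hence $\mathrm E(\psi_t\mid D_t)\le\alpha$. The p-value $P_t$ is uniform and is a function of $D_t$. By Markov's inequality,
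$$\mathrm P(\psi_t+\alpha\ge cP_t)\le\mathrm E\min\Big(1,\frac{2\alpha}{cP_t}\Big)=\frac{2\alpha}c\Big(1+\log\frac c{2\alpha}\Big)=\frac\alpha{K^2}.$$
So step 4 rejects with probability at most $\alpha/K$, and step 5 with probability at most $(1-1/K)\alpha$. □

For the power we use a consequence of the Neyman–Pearson lemma. If $0\le g\le1$, $U\sim N(b,I_p)$ and $h\in\mathbb R^p$, then
$$\Phi\big(\Phi^{-1}(\mathrm Eg(U))-|h|\big)\le\mathrm Eg(U+h)\le\Phi\big(\Phi^{-1}(\mathrm Eg(U))+|h|\big).\tag{3}$$
Let $\beta_t=\mathrm E\psi(D_t,S')$. Integrating out $X^\perp$ and $S'$ and applying (3) gives
$$\beta_t\ge\Phi\big(\Phi^{-1}(\beta)-R(1-\sqrt{1-t})\big).\tag{4}$$

PROOF OF THEOREM 1. It suffices to treat an arbitrary sequence of external tests and parameters, and we may pass to subsequences. If $\beta\to0$ there is nothing to prove. If $\tau R\to0$, then $\mathrm E\psi_\tau=\beta_\tau\ge\beta-o(1)$ by (4), and step 5 gives the result.

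Assume therefore that $\beta$ and $\tau R$ are bounded away from zero. Then $\tau R^2\to\infty$. Put
$$x_p=\frac{R^2}{2\sqrt{pL}}=\frac{(\tau R)^2}{2\rho_p^2},\qquad\text{so that}\qquad\frac{\tau R^2}{2L}=\frac{x_p}{\gamma_p},$$
and assume $x_p\to x\in[0,\infty]$.

By (1) and (3), $\beta\le\Phi(\sqrt\tau R-z_\alpha)$. Hence $z_\alpha\le\sqrt\tau R+O(1)$, which gives $L\le(1+o(1))\tau R^2/2$. Thus $\gamma_p\le(1+o(1))x_p$ and $x\ge\gamma$. Since $\rho<\infty$ or $\gamma>1$, we have $x>0$. If $\rho=0$, then $x=\infty$, and otherwise $L\to\infty$. In either case $R^2/\sqrt p\to\infty$.

*The evidence in the length.* For each $t$ on the grid,
$$|S_t|^2-p=(1-t)R^2+O_P(R+\sqrt p)=R^2(1+o_P(1)).$$
The Chernoff bound $\mathrm P(\chi_p^2\ge p+w)\le\exp\{-w^2/(4(p+w))\}$ therefore gives
$$\frac{\log(1/P_t)}L\ge(1+o_P(1))\,\frac{x_p^2}{1+R^2/p}.\tag{5}$$
For large $p$ we have $R^2/p=2\tau x_p\gamma_p\le3\tau x_p^2$. As $\tau\to0$, the fraction on the right of (5) tends to $x^2$, also when $x=\infty$.

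For fixed $K$ we have $c=O(L)$. So if $x>1$, then $\alpha\ge cP_t$ with probability tending to one, and the power tends to one.

*The remaining case.* Let $\gamma\le x\le1$. Then $0<\rho<\infty$ and $L\to\infty$. If $\gamma=0$, take $j=K$. Otherwise take the smallest $j\ge1$ with $1-j/K<\gamma x$. Put $t=j\tau/K$. In both cases
$$\frac jK\le1-\gamma x+\frac1K,\qquad \frac{(\tau-t)R^2}{2L}\to v<x^2 .\tag{6}$$
Here $v=0$ if $j=K$, and $v=(1-j/K)x/\gamma$ otherwise.

Define $\psi_t^*$ like $\psi_t$, but with $W'$ shifted by $h=\sqrt{\tau-t}\,\theta$. The second argument of $\psi$ then has distribution $N(\sqrt\tau\,\theta,I_p)$ and is independent of $D_t$. Thus $\mathrm E\psi_t^*=\beta_t$, and
$$\mathrm P(\psi^*_t\ge1/L)\ge\beta_t-1/L .$$
On this event, (3) applied to $W'$ and (6) give
$$\psi_t\ge\Phi\big(\Phi^{-1}(1/L)-\sqrt{\tau-t}\,R\big)=\exp\{-(v+o(1))L\}.$$
With (5) we get $\log(\psi_t/P_t)\ge(x^2-v-o_P(1))L$ on the same event. Since $\log c=o(L)$, step 4 rejects with probability at least $\beta_t-o(1)$.

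Finally, $\tau R\to\rho\sqrt{2x}$, so by (6)
$$R(1-\sqrt{1-t})\to\frac jK\,\rho\sqrt{x/2}\le\kappa+\frac\rho K .$$
The claim follows from (4). □

**A.2. The converse.** We use a random Gaussian codebook at a rate close to capacity, as in the analysis of channel dispersion [see Polyanskiy, Poor and Verdú (2010)]. Keeping the signal hidden in the noise is also the theme of covert communication [Bash, Goeckel and Towsley (2013)].

For each $\mu$, choose $\Gamma$ so that $X=r\mu^T+E$, and use the null $\mu=0$, $\Gamma=0$. Then $S$ is sufficient.

Given $R$ and an integer $M$, let $\omega=R^2/p$. Draw $\theta_1,\ldots,\theta_M$ independently from $N(0,\omega I_p)$, and let the true parameter be $\theta_I$ with $I$ uniform. Define the likelihood ratios
$$\Lambda_j=e^{\theta_j^TS-|\theta_j|^2/2},\qquad \Lambda'_j=e^{\sqrt\tau\theta_j^TS'-\tau|\theta_j|^2/2},$$
and put $\bar\Lambda=M^{-1}\sum_j\Lambda_j$ and $B=\sum_{j\ne I}\Lambda_j$. The external test rejects when
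$$T=\frac{\sum_j\Lambda_j\Lambda_j'}{\sum_j\Lambda_j}\ge\frac1\alpha .$$
It satisfies (1) by Markov's inequality, and
$$T\ge\tfrac12\Lambda_I'\min(1,\Lambda_I/B).\tag{7}$$

Averaging over the other codewords gives $\mathrm E(B/M\mid S)\le\Lambda_\omega$, where $\Lambda_\omega$ is the likelihood ratio of $N(0,(1+\omega)I_p)$ to $N(0,I_p)$ at $S$. Since $|S|^2/(1+\omega)\sim\chi^2_p$,
$$\log\Lambda_\omega=\frac p2\big(\omega-\log(1+\omega)\big)+O_P(\omega\sqrt p).\tag{8}$$
Also,
$$\log\Lambda_I=\tfrac12|\theta_I|^2+|\theta_I|\,\xi,\qquad|\theta_I|^2=R^2+O_P(\omega\sqrt p),\tag{9}$$
where $\xi$ is standard normal given the codebook and $I$.

PROOF OF THEOREM 2. Fix $x\in(\gamma,1)$ and $b=\Phi^{-1}(\beta_0)$. Choose
$$R^2=2x\sqrt{pL},\qquad M=\Big\lceil\exp\Big\{\frac{R^2}2+\frac{\tau R^2}2-L-x^2L-bR\Big\}\Big\rceil .$$
Then $\tau R\to\rho\sqrt{2x}$ and $2L/(\tau R^2)\to\gamma/x$. In particular $R\to\infty$ and $L=O(R)$. Moreover $\omega\to0$, $\omega\sqrt p=2x\sqrt L$ and $p\omega^2/4=x^2L$. Markov's inequality, (8) and (9) now give
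$$\begin{aligned}
\log(B/M)&\le x^2L+o_P(L),\\
\log(\Lambda_I/M)&=R(\xi+b)-\tau R^2/2+L+x^2L+o_P(R),\\
\log\Lambda_I'&=\tau R^2/2+o_P(R),\\
|\theta_I|&=R+o_P(1).
\end{aligned}\tag{10}$$

We next fix the codebook. There are numbers $\delta_p\to0$ and an event of probability at least $1-\delta_p$ on which each remainder in (10) is at most $\delta_p$ times its stated scale. Choose a codebook for which this event has conditional probability at least $1-\delta_p$. Let $\Theta$ consist of the codewords $\theta_j$ for which it has probability at least $1-\sqrt{\delta_p}$ given $I=j$. The set $\Theta$ contains a fraction at least $1-\sqrt{\delta_p}$ of all codewords.

*External power.* On the event just defined, (7) and (10) give
$$\log T\ge L+\min\{\tau R^2/2-L,\ R(\xi+b)\}-o(R).$$
Since $x>\gamma$, the ratio $(\tau R^2/2-L)/R$ has the positive limit $\rho\sqrt{x/2}\,(1-\gamma/x)$. So the power is at least $\Phi(b)-o(1)$, uniformly on $\Theta$.

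*Internal power.* The likelihood ratio of the uniform mixture over all codewords is $\bar\Lambda=(\Lambda_I+B)/M$. The average power of any internal test is therefore at most
$$\alpha e^{L-\sqrt L}+\mathrm P\big(\log\bar\Lambda>L-\sqrt L\big).$$
The first term tends to zero. Since $x<1$, the term $B/M$ is of smaller order than $e^{L-\sqrt L}$. By (10), the event in the second term thus requires
$$\xi+b\ge\frac{\tau R^2/2-x^2L}R-o(1)=\rho\sqrt{x/2}\,(1-\gamma x)-o(1).$$
So the average power is at most $\Phi\big(b-\rho\sqrt{x/2}\,(1-\gamma x)\big)+o(1)$. The same bound holds for the minimum power over $\Theta$. Choosing $x$ close to the maximizer in the definition of $\kappa$ proves (a) and (b).

*A single signature.* If $\gamma\ge1/\sqrt3$, the maximizer is $x=\gamma$. Let $u$ be the codeword with the largest $\Lambda_j$, scaled to unit length. It is the true codeword when $\Lambda_I>B$. By (10), this holds when
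$$\xi+b>\rho\sqrt{x/2}\,(1-\gamma/x)+o(1).$$
In that case $\sqrt\tau\,u^T\theta-z_\alpha\ge\sqrt\tau R-\sqrt{2L}-o(1)\to\infty$. For $x$ close enough to $\gamma$, the signature test therefore has power at least $\beta_0-\varepsilon$. □

**A.3. The fixed-level threshold.**

PROOF OF THEOREM 3. Part (a) is Theorem 1 with $\rho=0$, applied along subsequences.

For part (b), use the construction of A.2 with $R^2=p^{1/4}/\tau$. Then $\tau R\to\infty$ and $p\omega^2=R^4/p\to0$. Take
$$M=\big\lceil\exp(R^2/2+\tau R^2/4)\big\rceil .$$
By (8) and (9), $B/M=O_P(1)$ and $\log\Lambda_I=R^2/2+O_P(R)$. Since $R=o(\tau R^2)$, (7) gives $\log T\ge(1/4-o_P(1))\tau R^2$. So the average external power tends to one.

Let $\mathrm E_0$ denote expectation over the random codebook and an independent $S\sim N(0,I_p)$. Put
$$\Lambda_j^*=\Lambda_j1\{\Lambda_j\le Me^{-\tau R^2/8}\}.$$
A change of measure gives
$$\mathrm E_0(\Lambda_j-\Lambda^*_j)=\mathrm P\big(\Lambda_I>Me^{-\tau R^2/8}\big)\to0 .$$
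Given $S$, the $\Lambda^*_j$ are i.i.d. Their average has expected conditional variance at most $\mathrm E_0\Lambda_1^{*2}/M\le e^{-\tau R^2/8}$. Hence $\mathrm E_0|\bar\Lambda-\Lambda_\omega|\to0$.

The Kullback–Leibler divergence of $N(0,(1+\omega)I_p)$ from $N(0,I_p)$ is at most $p\omega^2/4$. By Pinsker's inequality, $\mathrm E_0|\Lambda_\omega-1|\to0$.

We can therefore fix a codebook for which both the total variation distance and the average external type II error tend to zero. Discarding a vanishing fraction of its codewords makes the external power uniform and changes the mixture by $o(1)$. □

**A.4. A signature learned from undetectable data.** We first study a spiked matrix just below its spectral threshold [see Baik, Ben Arous and Péché (2005)]. We then hide a few copies of it among blocks of noise. As in A.2, it suffices to work with $S$.

Fix a small $\delta>0$, and put $\ell=\lfloor N^{1/3-\delta}\rfloor$ and $\lambda=1-1/\ell$. A *block* is the space of symmetric $N\times N$ matrices with the Frobenius inner product. Under $\mathrm P_0$ the scores in the block are standard normal. Under $\mathrm P_1$ their mean is
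$$\theta=\lambda\sqrt{N/2}\,vv^T,$$
with $v$ uniform on the unit sphere. After multiplication by $\sqrt{2/N}$, the scores form the matrix $Y=H$ under $\mathrm P_0$ and $Y=\lambda vv^T+H$ under $\mathrm P_1$. Here $H$ is from the Gaussian orthogonal ensemble, with off-diagonal variance $1/N$ and diagonal variance $2/N$.

Let $\Lambda=d\mathrm P_1/d\mathrm P_0$, and let $v'$ be an independent copy of $v$. The even moments of $\sqrt N v^Tv'$ are at most those of a standard normal variable. The usual second moment calculation [see Perry et al. (2018)] therefore gives
$$\mathrm E_1\Lambda=\mathrm E_0\Lambda^2=\mathrm E\,e^{\lambda^2N(v^Tv')^2/2}\le(1-\lambda^2)^{-1/2}\le\sqrt\ell .\tag{11}$$

Let $z=2+\ell^{-2}$. If $zI-Y$ is positive definite, put $G=(zI-Y)^{-1}$ and $g=G/|G|$. Otherwise put $g=0$. Note that $\langle g,\theta\rangle\ge0$ always.

LEMMA A1. *Under $\mathrm P_1$, we have $\langle g,\theta\rangle\ge\sqrt\ell/9$ with probability $1-O(N^{-3\delta})$.*

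PROOF. We use two published results.

- Let $q_i$ be the upper $i/N$ quantile of the semicircle law on $[-2,2]$. For large $N$, with probability at least $1-N^{-3}$, the $i$th largest eigenvalue of $H$ is within $N^{-2/3+\delta}$ of $q_i$ for every $i$ [Erdős, Yau and Yin (2012)].
- By an orthogonal transformation that fixes the first basis vector $e_1$, the matrix $H$ can be made tridiagonal with independent entries. The diagonal entries are $d_i\sim N(0,2/N)$ and the off-diagonal entries are $o_i\sim\chi_{N-i}/\sqrt N$ [Trotter (1984)].

The use of the second fact for spiked matrices follows Bloemendal and Virág (2013).

By (11) and the Cauchy–Schwarz inequality, the event in the first fact also holds for $Y$ under $\mathrm P_1$, with probability at least $1-N^{-1}$. For large $N$ we have $N^{-2/3+\delta}\le\ell^{-2}/2$, so $zI-Y$ is positive definite on this event. The semicircle density is at most $\sqrt{2-x}/\pi$, and therefore
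$$|G|^2\le4\sum_i(z-q_i)^{-2}\le\frac{4N}\pi\int_0^\infty\frac{\sqrt w\,dw}{(\ell^{-2}+w)^2}=2N\ell .$$

By invariance we may take $v=e_1$ and $H$ tridiagonal. Let $\phi_i=(1-(i-1)/\ell)_+$. Then
$$\phi^T(zI-Y)\phi=\frac{|\phi|^2}{\ell^2}+\sum_i(\phi_i-\phi_{i+1})^2+(1-\lambda)+\Delta\le\frac3\ell+\Delta,$$
where
$$\Delta=2\sum_i(1-o_i)\phi_i\phi_{i+1}-\sum_id_i\phi_i^2 .$$
The variable $\Delta$ has mean $O(\ell^2/N)$ and variance $O(\ell/N)$. By Chebyshev's inequality, $\Delta\le1/\ell$ with probability $1-O(\ell^3/N)$.

When both events hold, the Cauchy–Schwarz inequality gives
$$1=(v^T\phi)^2\le(v^TGv)\,\phi^T(zI-Y)\phi\le\frac4\ell\,v^TGv .$$
Hence $\langle g,\theta\rangle\ge\lambda\sqrt{N/2}\,(\ell/4)/\sqrt{2N\ell}=\lambda\sqrt\ell/8$. □

PROOF OF THEOREM 4. Take $N=\lfloor p^{6/13}\rfloor$, $A=\lceil\log N\rceil$ and $J=\lceil\sqrt{\log N}\rceil$. Note that $A^{2J+2}=N^{o(1)}$.

The function $\Lambda$ is analytic and not constant, so its distribution has no atoms. Define $a_j$ by
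$$\mathrm P_1(\Lambda>a_j)=A^{-2j},\qquad j=1,\ldots,J+1 .$$
Since $\mathrm P_1(\Lambda\le a)\le a$, we have $a_1\ge1/2$. By (11), $a_{J+1}\le A^{2J+2}\sqrt\ell$. Hence there is a $j\le J$ with
$$a_{j+1}/a_j\le\big(2A^{2J+2}\sqrt\ell\big)^{1/J}=N^{o(1)}.$$

Put $k=A^{2j+1}$ and $M=\lceil Aka_{j+1}\rceil$. Form $k$ groups of $M$ blocks each. Independently in each group, one block chosen at random receives a spike, and the other blocks have mean zero. The total dimension is at most
$$kMN^2\le N^{13/6-\delta/2+o(1)}\le p,$$
and the remaining genes have mean zero. Also $|\theta|^2\le kN=p^{6/13+o(1)}$.

*Undetectability.* Condition the data in each spiked block on $\Lambda\le a_{j+1}$. This changes the joint law by at most $kA^{-2j-2}=1/A$ in total variation. The likelihood ratio of a conditioned block is at most $2a_{j+1}$, so its second moment under $\mathrm P_0$ is at most $2a_{j+1}$. The $\chi^2$ divergence of the whole conditioned mixture from the null is therefore at most
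$$(1+2a_{j+1}/M)^k-1\le e^{2/A}-1\to0 .$$

*The signature.* Select the blocks with $\Lambda>a_j$. Let $u$ be the sum of their vectors $g$, scaled to unit length. If the sum vanishes, let $u$ be any fixed unit vector. By invariance, the probabilities below are the same for every $\theta$ in the support of the mixture.

Since $\mathrm P_0(\Lambda>a_j)\le1/a_j$, the expected number of selected blocks is at most $k+kM/a_j=N^{o(1)}$. By Markov's inequality, the actual number is $N^{o(1)}$ with probability at least $1-1/A$.

By Lemma A1, each spiked block is selected and has $\langle g,\theta\rangle\ge\sqrt\ell/9$ with probability at least $A/k-O(N^{-3\delta})\ge A/(2k)$. So at least one of the $k$ spiked blocks has both properties with probability at least $1-e^{-A/2}$.

The blocks are orthogonal, and none contributes negatively to $u^T\theta$. With probability tending to one, therefore,
$$u^T\theta\ge\sqrt\ell\,N^{-o(1)}=p^{1/13-3\delta/13-o(1)} .$$
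Taking $\delta$ small completes the proof. □

**A.5. Case–control data.**

PROOF OF THEOREM 5. (a) The removed cases are i.i.d. from $P$ and independent of the masked sample. Under the null, the masked analysis therefore has exactly the distribution of the external analysis.

Let $F$ and $F'$ be independent uniform $m$-subsets of $\{1,\ldots,n\}$. The masked cases have density $\mathrm E_F\prod_{i\in F}(dQ/dP)(x_i)$ with respect to $P^n$. The second moment of this density is at most
$$\mathrm E(1+s^2)^{|F\cap F'|}\le(1+s^2m/n)^m\le e^{s^2m^2/n}.$$
The first inequality is the comparison of sampling without and with replacement [Hoeffding (1963), Theorem 4]. Total variation is at most half the square root of the $\chi^2$ divergence, which gives (a).

(b) Let $\varepsilon\to0$ so slowly that $\varepsilon^2m/\sqrt n\to\infty$. Put
$$q=\frac{s\varepsilon}{2\sqrt n},\qquad\eta=\frac{\varepsilon^2}n,\qquad p=\Big\lceil\frac{(1-q)^{-n}}\varepsilon\Big\rceil .$$
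Under $Q$, a subject has $p$ independent binary markers, each with frequency $q$. Under $P_j$, marker $j$ has frequency $\eta$ instead. For large $n$, the left-hand side of (2) is $(q-\eta)^2/\{\eta(1-\eta)\}\le s^2$.

Let $N_0$ be the number of markers that are absent from all $n$ cases. Replacing $\eta$ by zero changes the law of the cases by at most $n\eta=\varepsilon^2$. After this replacement, the uniform mixture over $j$ has likelihood ratio $N_0/\mathrm E_QN_0$. Under $Q$, the count $N_0$ is binomial with mean between $1/\varepsilon$ and $1/\varepsilon+1$, so this ratio has variance at most $\varepsilon$. The alternatives are thus undetectable.

The learned score counts how many of these $N_0$ markers a subject carries. Under $P_j$, with probability tending to one, marker $j$ is among them and $N_0\le2/\varepsilon$.

Under the null and given the training data, the total score of $m$ new cases is binomial with parameters $mN_0$ and $q$. We use the exact lower-tail test. Under $P_j$ and on the event above, the mean of the total is lower by $m(q-\eta)$, and its variance is at most $2mq/\varepsilon$ under both hypotheses. The squared shift divided by this bound is of order
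$$mq\varepsilon=\frac{s\varepsilon^2m}{2\sqrt n}\to\infty .$$
By Chebyshev's inequality, the power tends to one. □

## REFERENCES

AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**.

AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *Proc. 37th International Conference on Machine Learning*.

BAIK, J., BEN AROUS, G. and PÉCHÉ, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

BANKS, J., MOORE, C., VERSHYNIN, R., VERZELEN, N. and XU, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64**.

BASH, B. A., GOECKEL, D. and TOWSLEY, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.* **31**.

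BLOEMENDAL, A. and VIRÁG, B. (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* **156**.

DU, H., LIU, Z., LI, X. and GUO, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

ERDŐS, L., YAU, H.-T. and YIN, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229**.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

HÖFLING, H. and TIBSHIRANI, R. (2008). A study of pre-validation. *Ann. Appl. Stat.* **2** 643–664.

LE CAM, L. (1974). On the information contained in additional observations. *Ann. Statist.* **2**.

LEINER, J., DUAN, B., WASSERMAN, L. and RAMDAS, A. (2025). Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* **120**.

LUO, Y. and BARBER, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

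NACHUM, I., URBANKE, R. and WEINBERGER, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

NACHUM, I., URBANKE, R. and WEINBERGER, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

PERRY, A., WEIN, A. S., BANDEIRA, A. S. and MOITRA, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* **46**.

POLYANSKIY, Y., POOR, H. V. and VERDÚ, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**.

RASINES, D. G. and YOUNG, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**.

SHANG, J., CHATTERJEE, S., HASTIE, T. and TIBSHIRANI, R. (2025). Pre-validation revisited. arXiv:2505.14985.

TIAN, X. and TAYLOR, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46**.

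TIBSHIRANI, R. J. and EFRON, B. (2002). Pre-validation and inference in microarrays. *Stat. Appl. Genet. Mol. Biol.* **1**.

TROTTER, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö. *Adv. Math.* **54**.
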